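# The Price of a Federated API: Tight Bounds for Simulating Central Differential Privacy with the Sparse Vector Technique

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated privacy API replaces the arbitrary computation of the central model of differential privacy (DP) by a few audited operations on sums of per-user values. Asi et al. recently proposed adding the *Sparse Vector Technique* (SVT) to such APIs, and showed that it solves selection with optimal error. We determine the worst-case sample cost of this API over all statistical tasks. Every central-model algorithm that uses $m$ samples of $d$ bits each can be simulated, under pure $\varepsilon$-DP, from $O(m^2d^2/\varepsilon)$ samples. The simulator opens a single SVT stream and asks data-independent random queries until the first Yes. This is optimal: some task solvable centrally from $m$ samples needs $\Omega(m^2d^2/\varepsilon)$ samples in the SVT model, however many adaptive streams and queries are used. When Gaussian aggregation is also available and privacy is accounted in $\rho$-zCDP, the cost is $m^2d^{3/2}/\sqrt\rho$, up to a factor polylogarithmic in $m$. The bounds match once $d$ exceeds a polylogarithm of $m$.

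## 1 Introduction

In the central model of differential privacy, a trusted curator may run any private algorithm on the raw data. A federated system cannot offer this freedom, because each operation it supports has to be implemented securely and audited. Such a system exposes a short list of primitives and an accountant that adds up their privacy costs.

Asi, Feldman, Nelson, Nguyen, Talwar and Zhou [AFN+26] study which primitives belong on the list. They prove that Gaussian aggregation needs exponentially more samples than the central model for selection. They then propose an SVT primitive, which compares sums of bounded per-user values with thresholds until one is exceeded. They show that it closes the gap for selection, and they apply it to several other tasks.

This leaves open whether the enlarged list is enough. A central algorithm can compute arbitrary joint functions of many records, whereas an SVT query adds up values computed from one record at a time. Some other task might therefore be exponentially hard for the new API and call for a third primitive. It is also conceivable that the API loses almost nothing on any task.

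We show that neither is the case. The SVT primitive can simulate every private algorithm on independent samples, and in the worst case it needs a number of samples quadratic in the bit length of that algorithm's input.

## 2 Our Contributions

Records lie in $\mathcal X=\{0,1\}^d$. A protocol *$\alpha$-simulates* an $m$-sample algorithm $A$ from $n$ samples if, for every distribution $D$, its output on $n$ samples from $D$ is within total variation distance $\alpha$ of the output of $A$ on $m$ samples from $D$. Such a protocol solves every statistical task that $A$ solves, with failure probability larger by at most $\alpha$. Privacy is always required on worst-case datasets.

We begin with a limit on what the API can do.

**Theorem 2.1 (Informal).** *There is a testing problem that a central $1$-DP algorithm solves from $m$ samples, but that requires*

- *$\Omega(m^2d^2/\varepsilon)$ samples using SVT streams of total budget $\varepsilon$, when $d\ge C\log m$;*
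- *$\Omega(m^2d^{3/2}/\sqrt\rho)$ samples using SVT streams and Gaussian aggregation of total zCDP budget $\rho$, when $d\ge C\log^2m$.*

The formal statement is Theorem 4.3. It places no limit on the number of queries, the number of streams, or adaptivity. To our knowledge, it is the first sample complexity separation between this API and central pure DP.

Our main result is that no task is harder than this one. Below, $c$ and $C$ are absolute constants and $\alpha\in(0,1/2]$. We assume $d\ge\log_2(m/\alpha)$, which can always be arranged by padding.

**Theorem 2.2.** *Let $A$ be a $(1,\delta)$-DP algorithm on $m$ samples with $\delta\le c\alpha/m$, and let $\varepsilon\in(0,1]$. A single $\varepsilon$-DP SVT stream $\alpha$-simulates $A$ from any*
$$n\ge \frac{C\,m^2d^2}{\alpha^2\varepsilon}$$
*samples. Its queries are drawn independently from a distribution that does not depend on the data.*

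**Theorem 2.3.** *Let $A$ be a $(1,\delta)$-DP algorithm on $m$ samples with $\delta\le c\alpha/(m\log(m/\alpha))$, and let $\rho\in(0,1]$. A protocol with $O(d\log(m/\alpha))$ SVT streams and one Gaussian aggregation, of total zCDP budget $\rho$, $\alpha$-simulates $A$ from any*
$$n\ge \frac{C\,m^2d^{3/2}\log^{5/2}(m/\alpha)}{\alpha^2\sqrt\rho}$$
*samples.*

Neither bound depends on the output space of $A$. Both protocols release a synthetic distribution, and the analyst runs $A$ on samples from it. Thus $A$ is never executed on private records.

| | Basic composition | zCDP composition |
|---|---|---|
| Earlier techniques (one-bit outputs) | $\tilde O(m^4d^2/\varepsilon)$ | $\tilde O(m^3d^{3/2}/\sqrt\rho)$ |
| Our upper bound (any output) | $O(m^2d^2/\varepsilon)$ | $O(m^2d^{3/2}\log^{5/2}m/\sqrt\rho)$ |
| Our lower bound (one-bit output) | $\Omega(m^2d^2/\varepsilon)$ | $\Omega(m^2d^{3/2}/\sqrt\rho)$ |

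*Figure 1: Samples needed to simulate an $m$-sample central algorithm with constant error. The first row is explained below.*

These results concern sample complexity, and the simulators make exponentially many queries. Both directions use the standard Laplace implementation of SVT given in [AFN+26]. The lower bound does not cover the two-threshold variant discussed there, or accounting that uses amplification by sampling.

**Other related work.** Kasiviswanathan et al. [KLN+11] characterized the local model by statistical queries. The closest precedent for our upper bounds is due to Feldman and Ghazi [FG17], who reduce $m$-wise statistical queries to ordinary ones of tolerance $O(1/m)$. One can combine this idea with private multiplicative weights [HR10, HLM12], by answering all $2^{O(md)}$ one-record restrictions of a test to accuracy $O(1/m)$. This gives the first row of Figure 1.

Generic reductions with polynomial overhead are known between notions of stability and privacy [BGH+23, BPP25] and between statistical adversaries [BV24]. They run the original algorithm on raw records, which the API does not allow.

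We use several existing ideas. The exponential mechanism [MT07] can be implemented by rejection sampling (see [MS20]). It has been used to choose synthetic data with a non-additive score [BLR08] and to sample tempered posteriors [WFS15]. Our prior is a description-length penalty in the spirit of [BC91]. The principle that a model which cannot be cheaply improved passes all simple tests underlies regularity and multicalibration theorems [TTV09, BGH+24]. Bounded substitutes for the log-likelihood appear in robust estimation [BBS17]. Our hard problem is a sampling relative of Clique vs. Independent Set [Yan91], and its analysis uses the Rademacher complexity of the trace-norm ball [SS05].

## 3 Preliminaries

For a nonnegative measure $P$ on $\mathcal X$ and a function $f$, we write $P(f)=\sum_xP(x)f(x)$. The measure $x\mapsto f(x)P(x)$ is denoted $fP$, and $U$ is the uniform distribution.

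An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\Pr[A(\mathbf x)\in\mathcal E]\le e^\varepsilon\Pr[A(\mathbf x')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all datasets $\mathbf x,\mathbf x'$ that differ in one record. It is $\varepsilon$-DP if $\delta=0$. We take the output space of $A$ to be countable. For an $m$-sample algorithm $A$, define
$$\operatorname{dist}_A(P,Q)=\mathrm{TV}\big(A(P^m),A(Q^m)\big).$$
This satisfies the triangle inequality and is at most $m\cdot\mathrm{TV}(P,Q)$.

**Definition 3.1 (The API of [AFN+26]).** A *protocol* accesses the dataset $x_1,\dots,x_n$ only through the following calls.

- **SVT stream with parameter $\varepsilon$.** On opening, the stream draws a hidden $\eta\sim\mathrm{Lap}(2/\varepsilon)$. A query consists of $f:\mathcal X\to[0,1]$ and $\tau\in\mathbb R$. The answer is Yes if $\sum_if(x_i)+\mathrm{Lap}(4/\varepsilon)>\tau+\eta$, with fresh noise, and No otherwise. A Yes closes the stream.
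- **Gaussian aggregation with parameter $\sigma$.** Given a map $\phi$ from $\mathcal X$ to a Euclidean unit ball, it returns a sample from $\mathcal N(\sum_i\phi(x_i),\sigma^2I)$.

Calls and their parameters may be chosen adaptively, and streams may be interleaved. A protocol halts with probability one on every dataset.

A stream is $\varepsilon$-DP [DNR+09, DR14], and hence $\varepsilon^2/2$-zCDP. An aggregation is $2/\sigma^2$-zCDP [BS16].

**Definition 3.2.** A protocol satisfies *compositional $\varepsilon$-DP* if it uses only streams and their parameters satisfy $\sum_i\varepsilon_i\le\varepsilon$. It satisfies *compositional $\rho$-zCDP* if $\sum_i\varepsilon_i^2/2+\sum_j2/\sigma_j^2\le\rho$. In both cases the bound must hold for every sequence of answers.

## 4 Lower Bounds for SVT and Noisy Aggregates

In our hard problem, the answer is revealed by any two distinct records from the same bucket. A central algorithm finds such a pair by the birthday paradox. The API needs many copies of each record.

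Given $m$ and $d$, set
$$k=\lfloor m^2/10^4\rfloor,\qquad t=\lfloor d/200\rfloor,\qquad N=2^{\lfloor d/2\rfloor}.$$
A record is a triple in $[k]\times[t]\times[N]$, consisting of a *bucket*, a *slot* and a *value*. We assume $m\ge10^4$ and $d\ge C\log m$. Then $k\ge m$, $t\ge2$, and a record fits in $d$ bits.

**Problem 4.1 (Monochromatic buckets).** Fix a public matrix $F\in\{-1,1\}^{N\times N}$. For $z\in\{-1,1\}$, call an array $\mathbf a\in[N]^{k\times t}$ *$z$-monochromatic* if $F(a_{uj},a_{uj'})=z$ for every bucket $u$ and all slots $j<j'$. Given independent uniform samples from $\{(u,j,a_{uj}):u\in[k],j\in[t]\}$ for an unknown $z$-monochromatic array, output $z$.

**Lemma 4.2.** *For every $F$, a central $1$-DP algorithm solves Problem 4.1 from $m$ samples with probability at least $0.9$.*

*Proof.* Let $Y$ count the buckets that contain two records, with slots $j<j'$ and values $a,a'$, such that $F(a,a')=1$. Removing a record lowers $Y$ by at most one, and inserting a record raises it by at most one. So $Y$ has sensitivity one. Output $1$ if $Y+\mathrm{Lap}(1)>10$, and $-1$ otherwise.

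If $z=-1$, then $Y=0$. If $z=1$, then $Y$ counts the buckets in which two different slots were sampled, so
$$\mathbb E Y\ge k\binom m2k^{-2}(1-1/k)^{m-2}(1-1/t)\ge\frac{m^2}{32k}\ge300.$$
The bucket indicators are increasing functions of disjoint sets of multinomial counts, so they are negatively correlated [DR98]. Hence $\operatorname{Var}Y\le\mathbb EY$, and Chebyshev's inequality gives $\Pr[Y<150]\le4/300$. ∎

**Theorem 4.3.** *There are constants $c,C>0$ such that, for all $m\ge10^4$ and $d\ge C\log m$, some matrix $F$ has the following property. Let $\varepsilon,\rho\in(0,1]$, and suppose a protocol solves Problem 4.1 from $n$ samples with probability at least $2/3$.*

1. *If it satisfies compositional $\varepsilon$-DP, then $n\ge c\,m^2d^2/\varepsilon$.*
2. *If it satisfies compositional $\rho$-zCDP and $d\ge C\log^2m$, then $n\ge c\,m^2d^{3/2}/\sqrt\rho$.*

By Lemma 4.2, privacy alone cannot imply this bound, so the proof must use the form of the primitives. Fix all entries of the array except two, $a$ and $b$. The log-likelihood of a transcript is then an $N\times N$ matrix indexed by $(a,b)$. We show that if few users hold these two entries, this matrix has small expected trace norm, however long the transcript is. Here "few" means a small multiple of $d/\varepsilon$ in part 1, and of $\sqrt{d/\rho}$ in part 2.

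A random $F$ is nearly uncorrelated with the truncated entrywise exponential of every such matrix. We can therefore remove the constraints $F(a_{uj},a_{uj'})=z$ one at a time without the protocol noticing. It follows that a successful protocol needs that many users for each of the $kt=\Theta(m^2d)$ entries. The full proof is in Appendix A.

## 5 Sampling with the SVT Primitive

From now on, $P$ denotes the empirical distribution of the $n$ records. The usual accuracy guarantee for SVT degrades with the number of queries. We avoid this loss by setting the threshold above every possible sum, which turns the stream into a rejection sampler.

**Lemma 5.1.** *Let $\mu$ be a distribution on a countable set of candidates $Q$, each with a function $f_Q:\mathcal X\to[0,1]$. For every $\xi\in(0,1)$, one stream with parameter $\varepsilon$ produces a sample within total variation distance $\xi$ of*
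$$\pi(Q)\propto\mu(Q)\,e^{\beta P(f_Q)},\qquad\beta=\varepsilon n/4.$$

*Proof.* Set $\tau=n+\frac2\varepsilon\ln\frac1\xi$. Repeatedly draw $Q\sim\mu$ and ask $(f_Q,\tau)$. Output the first candidate answered Yes, which exists almost surely.

With probability at least $1-\xi$ we have $\tau+\eta\ge n$. Given such an $\eta$, candidate $Q$ is answered Yes with probability exactly $\frac12e^{-\varepsilon(\tau+\eta)/4}e^{\beta P(f_Q)}$. The trials are conditionally independent, so the output has law $\pi$. ∎

Our priors come from random walks. Given a Markov kernel $K$ and a state $Q_0$, the *stopped walk* starts at $Q_0$ and, before each step, stops with probability $1/2$. The next lemma says that the sampler then outputs an approximate local maximum. No bound is needed on the number of steps it takes to reach one.

**Lemma 5.2.** *Let $\mu$ be the law of the final state of the stopped walk. Let $H$ be a bounded function on states, and let $\pi\propto e^{\beta H}\mu$.*

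1. *$\mathbb E_\pi H\ge H(Q_0)-1/\beta$.*
2. *Suppose that from every state in a set $\mathcal B$, one step increases $H$ by at least $\gamma$ with probability at least $e^{-L}$. Then $\pi(\mathcal B)\le2e^{L-\beta\gamma}$.*

*Proof.* Let $Z=\mathbb E_\mu e^{\beta H}$, and note that $\mu=\frac12\delta_{Q_0}+\frac12\mu K$.

The first summand gives $Z\ge\frac12e^{\beta H(Q_0)}$. Part 1 follows because $\beta\,\mathbb E_\pi H-\ln Z=\mathrm{KL}(\pi\|\mu)\ge0$.

The second summand gives
$$Z\ge\frac12\sum_{Q\in\mathcal B}\mu(Q)\,e^{-L}e^{\beta(H(Q)+\gamma)}=\frac12e^{\beta\gamma-L}Z\,\pi(\mathcal B),$$
which is part 2. ∎

## 6 Simulation in the SVT Model

Both simulators output a distribution $\widehat Q$ that satisfies, on every dataset,
$$\mathbb E\operatorname{dist}_A(P,\widehat Q)\le3\alpha/4.\tag{1}$$
The analyst then runs $A$ on $m$ samples from $\widehat Q$.

This suffices. Suppose the dataset is drawn from $D^n$. Then $m$ draws from $P$ have law $D^m$ conditioned on their indices being distinct. The indices collide with probability at most $m^2/(2n)$, which is at most $\alpha/4$ in both theorems.

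We first construct a random step that improves any inaccurate synthetic distribution with probability $2^{-O(md)}$. We then apply Lemma 5.2 with two different scores.

### 6.1 A Random Improvement Step

Fix $\lambda\in(0,1/2]$, and suppose $A$ is $(1,\delta)$-DP with $\delta\le\lambda/(10m)$. The following procedure does not access the data.

> **Algorithm 1: Step$(Q)$**
>
> 1. Choose a position $i\in[m]$ and a pattern $z\in(\mathcal X\cup\{*\})^{[m]\setminus\{i\}}$ uniformly at random.
> 2. For $x\in\mathcal X$, let $\nu_x$ be the output law of $A$ when position $i$ holds $x$ and the other positions follow $z$, with the stars filled independently from $Q$. Let $\nu=\sum_xQ(x)\nu_x$.
> 3. Draw $y_1,\dots,y_{14m}\sim\nu$ and uniform bits $s_1,\dots,s_{14m}$, all independently. Set
> $$h(x)=\frac1{14m}\sum_js_j\min\left\{e,\frac{\nu_x(y_j)}{\nu(y_j)}\right\}.$$
> 4. Return the function $q=(1+\lambda h)/(1+\lambda Q(h))$.

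The output satisfies $0<q<3$ and $Q(q)=1$, so $qQ$ is a distribution. We state the guarantee for replacing only a part $P_1$ of a distribution by a multiple of $Q$, since Section 6.3 needs this generality.

**Lemma 6.1.** *Let $\gamma=\lambda^2/(10m)$. There is an $L=O(md+\log(1/\lambda))$ with the following property. Let $P_0,P_1$ be nonnegative measures whose sum is a distribution, and let $p=P_1(1)$. If $\operatorname{dist}_A(P_0+P_1,\,P_0+pQ)>\lambda$, then $q=\mathrm{Step}(Q)$ satisfies*
$$\Pr[P_1(\ln q)\ge\gamma]\ge e^{-L}.$$

The proof has two parts. First, we telescope a logarithm over the $m$ positions, which yields a gain of order $1/m$. (The usual hybrid argument yields an advantage of order $1/m$, and hence a gain of only $1/m^2$.) Second, we use the privacy of $A$ to replace the distinguishing event by $O(m)$ guessed bits.

*Proof.* **Finding a good position and pattern.** Choose an event $\mathcal E$ whose probability under $A((P_0+P_1)^m)$ exceeds its probability under $A((P_0+pQ)^m)$ by more than $\lambda$.

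Generate $m$ independent samples from $P_0+P_1$, and mark those drawn from the component $P_1$. For $0\le i\le m$, let $g_i$ be the probability that $A$ outputs an element of $\mathcal E$ when the marked positions larger than $i$ are redrawn from $Q$ and the rest are kept. Then $\mathbb Eg_m-\mathbb Eg_0>\lambda$. Since $s-s^2/2\le\ln(1+s)\le s$ for $s\ge0$,
$$\sum_{i=1}^m\mathbb E\ln\frac{1+\lambda g_i}{1+\lambda g_{i-1}}\ge\lambda(\mathbb Eg_m-\mathbb Eg_0)-\frac{\lambda^2}2\ge\frac{\lambda^2}2.$$

Consider the $i$-th term. Let $z$ be the pattern that has stars at the marked positions larger than $i$ and the sampled values elsewhere. This pattern is independent of the mark and the value at position $i$. Put $g(x)=\nu_x(\mathcal E)$, with $\nu_x$ defined from $(i,z)$.

If position $i$ is unmarked, then $g_i=g_{i-1}$. If it is marked and holds $x$, then $g_i=g(x)$ and $g_{i-1}=Q(g)$. Averaging shows that some pair $(i,z)$ satisfies
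$$P_1\left(\ln\frac{1+\lambda g}{1+\lambda Q(g)}\right)\ge\frac{\lambda^2}{2m}=5\gamma.\tag{2}$$

**Approximating $g$.** Fix this pair. Let $h^*$ and $q^*$ be the functions that Algorithm 1 produces if its bits are set to $s_j=\mathbf 1[y_j\in\mathcal E]$.

By privacy and averaging, $\nu_x(\mathcal E')\le e\,\nu(\mathcal E')+\delta$ for every $x$ and every event $\mathcal E'$. Thus $\sum_y(\nu_x(y)-e\,\nu(y))_+\le\delta$, and
$$\mathbb Eh^*(x)=\sum_{y\in\mathcal E}\min\{e\,\nu(y),\nu_x(y)\}\in[g(x)-\delta,\,g(x)].$$
Moreover, $h^*(x)$ is an average of $14m$ independent variables in $[0,e]$ with mean at most one. So $\operatorname{Var}h^*(x)\le e/(14m)$.

On $[0,\infty)$, the function $s\mapsto\ln(1+\lambda s)$ is increasing, concave and $\lambda$-Lipschitz, and its second derivative is at least $-\lambda^2$. Therefore
$$\mathbb E\ln(1+\lambda h^*(x))\ge\ln(1+\lambda g(x))-\lambda\delta-\frac{e\lambda^2}{28m}\ge\ln(1+\lambda g(x))-2\gamma.$$
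By Jensen's inequality, $\mathbb E\ln(1+\lambda Q(h^*))\le\ln(1+\lambda Q(g))$. Together with (2) and $p\le1$, these bounds give $\mathbb E\,P_1(\ln q^*)\ge3\gamma$.

Since $P_1(\ln q^*)\le3\lambda$ always, we obtain $\Pr[P_1(\ln q^*)\ge\gamma]\ge2\gamma/(3\lambda)=\lambda/(15m)$.

**Guessing.** Algorithm 1 chooses the pair $(i,z)$ with probability at least $m^{-1}(2^d+1)^{-m}$. Given any $y_1,\dots,y_{14m}$, it chooses the required bits with probability $2^{-14m}$. Multiplying the three probabilities proves the lemma. ∎

### 6.2 Single-Stream Algorithm

We score a synthetic distribution by its log-likelihood, which is a sum over users. Mixing with $U$ keeps each user's contribution bounded.

> **Algorithm 2: Simulation with one stream**
>
> 1. Set $\lambda=\alpha/4$, $\gamma=\lambda^2/(10m)$, $\zeta=\gamma/4$ and $\Lambda=\ln(2^d/\zeta)$.
> 2. Let $\mu$ be the law of the stopped walk that starts at $U$ and moves from $Q$ to $(1-\zeta)qQ+\zeta U$, where $q=\mathrm{Step}(Q)$.
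> 3. Sample $\widehat Q$ by Lemma 5.1, with $f_Q(x)=1+\ln Q(x)/\Lambda$ and $\xi=\lambda$.

*Proof of Theorem 2.2.* Every state satisfies $\zeta2^{-d}\le Q(x)\le1$, so $f_Q$ takes values in $[0,1]$. The algorithm opens one stream and is therefore $\varepsilon$-DP. With $c\le1/40$, we have $\delta\le\lambda/(10m)$.

Let $\mathcal B=\{Q:\operatorname{dist}_A(P,Q)>\lambda\}$, and apply Lemma 6.1 with $P_0=0$ and $P_1=P$. From any $Q\in\mathcal B$, with probability at least $e^{-L}$, one step increases $P(\ln Q)$ by at least $\gamma+\ln(1-\zeta)\ge\gamma/2$. Lemma 5.2, applied to $H(Q)=P(f_Q)$, gives
$$\pi(\mathcal B)\le2\exp\left(L-\frac{\varepsilon n\gamma}{8\Lambda}\right).$$

Since $d\ge\log_2(m/\alpha)$, we have $\Lambda=O(d)$ and $L+\ln(2/\lambda)=O(md)$. Hence $\pi(\mathcal B)\le\lambda$ when $n\ge Cm^2d^2/(\alpha^2\varepsilon)$. The expected distance is then at most $\lambda+\pi(\mathcal B)+\xi\le3\lambda$, which is (1). ∎

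### 6.3 Improved Algorithm for zCDP

One factor of $d$ in Theorem 2.2 comes from the range of the log-likelihood. To reduce it to $\sqrt d$, we use $O(d)$ streams with the bounded score $\psi=Q/(Q+B)$, where $B$ is a reference distribution that changes from stream to stream.

A local maximum of this score is an accurate replacement only for the part $\psi(1-\psi)P$ of the data. We show that, for a random one of the streams, this part has constant expected mass. We replace it by a multiple of $Q$ and repeat on the remaining mass. After $O(\log(m/\alpha))$ levels, the remainder is too small for $m$ samples to detect.

> **Algorithm 3: Simulation by peeling**
>
> 1. Set $J=\lceil10\ln(10m/\alpha)\rceil$, $T=7d$, $\lambda=\alpha/(10J)$, $\varepsilon_0=\sqrt{\rho/(JT)}$, $\xi=\alpha/(4JT)$ and $w_0\equiv1$.
> 2. For $j=1,\dots,J$:
>    - Set $B_1=U$.
>    - For $s=1,\dots,T$, sample $Q_s$ by Lemma 5.1 with parameter $\varepsilon_0$ and $f_Q=w_{j-1}Q/(Q+B_s)$. The prior is the stopped walk that starts at $B_s$ and moves from $Q$ to $\frac{2+q}3Q$, where $q=\mathrm{Step}(Q)$. Then set $\psi_s=Q_s/(Q_s+B_s)$ and $B_{s+1}=(B_s+Q_s)/2$.
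>    - Choose $s\in[T]$ uniformly. Set $D_j=Q_s$, $v_j=w_{j-1}\psi_s(1-\psi_s)$ and $w_j=w_{j-1}-v_j$.
> 3. Aggregate $\phi=(v_1,\dots,v_J)$ with $\sigma=2/\sqrt\rho$ and divide the answer by $n$. Let $\hat p$ be a probability vector closest to the result in $\ell_1$.
> 4. Return $\widehat Q=\sum_j\hat p_jD_j$.

All distributions $Q$ and $B_s$ have full support, so the ratios are defined. The functions $v_j$ are nonnegative and sum to $1-w_J\le1$, so $\phi$ is a valid query. The total zCDP cost is $JT\varepsilon_0^2/2+2/\sigma^2=\rho$.

In the next two lemmas we assume that each stream samples exactly from its distribution $\pi$. By coupling, this changes the expected error by at most $JT\xi=\alpha/4$.

Let $\beta=\varepsilon_0n/4$, and take $\gamma$ and $L$ from Lemma 6.1. The hypotheses of Theorem 2.3 give $\delta\le\lambda/(10m)$. They also make $\beta$ at least a large constant times $m^2dJ^2/\alpha^2$. Consequently,
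$$2e^{L-\beta\gamma/3}\le\lambda,\qquad\frac{10}\beta\le\frac\alpha{10m},\qquad\frac{J\sigma}n\le\frac\alpha{10m}.\tag{3}$$

Define the hybrid distributions
$$P^{(j)}=w_jP+\sum_{i\le j}P(v_i)D_i,\qquad P^{(0)}=P.$$
We first show that $A$ can barely tell consecutive hybrids apart.

**Lemma 6.2.** *For every $j\in[J]$, $\mathbb E\operatorname{dist}_A(P^{(j-1)},P^{(j)})\le2\lambda$.*

*Proof.* Condition on the history before stream $s$ of level $j$. For a state $Q$, put $\psi=Q/(Q+B_s)$ and
$$P_1=w_{j-1}\psi(1-\psi)P,\qquad P_0=P^{(j-1)}-P_1\ge0.$$
Call $Q$ *bad* if $\operatorname{dist}_A(P_0+P_1,\,P_0+P_1(1)Q)>\lambda$.

Write $u=q-1\in(-1,2)$. One step multiplies $Q$ by $1+u/3$, and so changes $\psi$ pointwise by
$$\psi(1-\psi)\frac u{3+\psi u}\ \ge\ \psi(1-\psi)\frac u{3+u}\ \ge\ \frac13\psi(1-\psi)\ln q.$$
For the last inequality, note that $\frac{3u}{3+u}-\ln(1+u)$ vanishes at $0$, and its derivative $\frac{u(3-u)}{(3+u)^2(1+u)}$ has the sign of $u$.

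Thus the score $P(f_Q)$ increases by at least $P_1(\ln q)/3$. By Lemmas 6.1 and 5.2 and by (3), $Q_s$ is bad with probability at most $\lambda$. The same holds for $D_j$, because the index $s$ is chosen independently. If $D_j$ is not bad, then $\operatorname{dist}_A(P^{(j-1)},P^{(j)})\le\lambda$. ∎

Next we show that the remaining mass decreases geometrically.

**Lemma 6.3.** *$\mathbb E\,P(w_J)\le\alpha/(5m)$.*

*Proof.* Condition on the history before level $j$, and write $w=w_{j-1}$. Each walk starts at a state of score $P(w)/2$. By part 1 of Lemma 5.2,
$$\mathbb E\,P(w\psi_s)\ge P(w)/2-1/\beta\qquad\text{for every }s.$$

For $\psi\in[0,1)$ we have $-\ln(1-\psi)\ge2\psi^2$, since the difference vanishes at $0$ and has derivative $(1-2\psi)^2/(1-\psi)$. Also $B_{s+1}/B_s=1/(2(1-\psi_s))$. At every point of $\mathcal X$, therefore,
$$d\ln2\ge\ln\frac{B_{T+1}}{B_1}\ge\sum_{s=1}^T(2\psi_s^2-\ln2).$$
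With $T=7d$, this gives $\frac1T\sum_s\psi_s^2\le\frac47\ln2<0.4$.

Since $v_j=w\psi_s-w\psi_s^2$ for a uniform $s$, we get $\mathbb E\,P(v_j)\ge0.1P(w)-1/\beta$. Hence $\mathbb E\,P(w_j)\le0.9\,\mathbb E\,P(w_{j-1})+1/\beta$. Iterating and using (3) gives $\mathbb E\,P(w_J)\le0.9^J+10/\beta\le\alpha/(5m)$. ∎

*Proof of Theorem 2.3.* Let $p=(P(v_j))_{j\le J}$, and write the normalized aggregate as $p+Z$. By (3), $\mathbb E\|Z\|_1\le\alpha/(10m)$.

The vector $p$ is at $\ell_1$ distance $P(w_J)$ from the simplex, so $\|\hat p-p\|_1\le2\|Z\|_1+P(w_J)$. It follows that $\mathrm{TV}(\widehat Q,P^{(J)})\le\|Z\|_1+P(w_J)$. By Lemmas 6.2 and 6.3,
$$\mathbb E\operatorname{dist}_A(P,\widehat Q)\le2\lambda J+m\left(\frac\alpha{10m}+\frac\alpha{5m}\right)=\frac\alpha2.$$
Adding the sampling error $\alpha/4$ proves (1). ∎

## 7 Applications

**Selection versus SVT.** Asi et al. leave open whether a selection primitive can implement SVT. Take the selection primitive to be the exponential mechanism with additive scores and a public prior.

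Our algorithms use streams only through Lemma 5.1, so Theorems 2.2 and 2.3 hold with selection calls in place of streams. In particular, one selection call simulates any $1$-DP SVT protocol on independent samples, at the cost stated in Theorem 2.2.

Conversely, Lemma 5.1 implements a selection call with parameter $\varepsilon$, to any accuracy, by a stream with parameter $2\varepsilon$. So Theorem 4.3 applies to selection as well, after a constant-factor change in the budget. The two primitives therefore have the same worst-case cost relative to the central model.

**Non-additive statistics.** Let $\phi:\mathcal X^m\to[0,1]$ be arbitrary, for example the acceptance probability of a non-private test. The algorithm that outputs $1$ with probability $(1+\phi)/3$, and $0$ otherwise, is $(\ln2)$-DP. By (1), Algorithm 2 returns $\widehat Q$ with
$$\mathbb E\,\big|\widehat Q^m(\phi)-P^m(\phi)\big|\le9\alpha/4$$
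on every dataset. Thus one stream of additive queries estimates any bounded statistic of $m$-tuples of records from $O(m^2d^2/(\alpha^2\varepsilon))$ users. By Lemma 4.2 and Theorem 4.3, this is optimal for small constant $\alpha$ and $d\ge C\log m$.

## Appendix A: Proof of the Lower Bound

There are finitely many datasets of size $n$. We can therefore cut off a protocol after a fixed number of calls while changing its output law by at most $0.01$ on each dataset. Throughout this appendix, protocols have bounded length.

For an $N\times N$ matrix $M$, let $\|M\|_*$ be the sum of its singular values divided by $N$. We use two standard facts.

- If $M(a,b)=\langle u(a),v(b)\rangle$, then $\|M\|_*\le\max_a\|u(a)\|_2\cdot\max_b\|v(b)\|_2$.
- If $M$ has rank at most two, then $\|M\|_*\le\sqrt2\,\|M\|_F/N$.

Products and scalar functions of matrices are taken entrywise, and $\operatorname{avg}$ denotes the average entry.

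### A.1 The Likelihood of a Transcript

Fix the records of all but at most $S$ users, whom we call *special*. Suppose each special user's record is determined by $a\in[N]$ alone or by $b\in[N]$ alone. Let $g(a,b)$ be the probability that the protocol outputs $1$.

For $R\ge1$, call $g$ *$R$-cheap* if it arises in this way from a protocol that satisfies either compositional $\varepsilon$-DP with $\varepsilon S\le R$, or compositional $\rho$-zCDP with $\rho S^2\le R$.

**Lemma A.1.** *If $g$ is $R$-cheap, then there are a random bit $w$ and a random matrix $M$ such that, for all $a,b$:*

1. *$g(a,b)=\mathbb E[we^{M(a,b)}]$ and $\mathbb Ee^{M(a,b)}=1$;*
2. *$\mathbb Ee^{2M(a,b)}\le e^{8R}$;*
3. *$\mathbb E\|M\|_*\le14e^{3R}$.*

*Proof.* Let the transcript contain the analyst's coins, all answers, and the threshold noise $\eta$ of each stream, recorded when the stream opens. Expectations refer to the *reference execution*, in which the special users are omitted from every sum.

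Let $w$ indicate that the output is $1$. Let $M(a,b)$ be the log-likelihood ratio of the transcript under input $(a,b)$ relative to the reference execution. This gives part 1. We have $M=\sum_jM_j$, with one term for each query. We describe these terms conditionally on the past.

*An SVT query to a stream with parameter $\varepsilon'$.* Let $G$ be the distribution function of $\mathrm{Lap}(1)$, and set $\theta=\varepsilon'S/4\le R$. In the reference execution, the probability of Yes is $p=G(z)$ for a number $z$ determined by the past. Under input $(a,b)$ it is $p'=G(z+\Delta(a,b))$, where
$$\Delta(a,b)=u(a)+v(b)\le\theta,\qquad u,v\ge0.$$
Thus $M_j=\ell(z+\Delta)-\ell(z)$, where $\ell=\ln G$ after a Yes and $\ell=\ln(1-G)$ after a No. We charge $\kappa=\min\{\theta,\theta^2\}$ for a Yes and nothing for a No.

*A Gaussian query.* Set $\theta=S/\sigma$. The special users shift the answer, divided by $\sigma$, by a vector $\Delta(a,b)=u(a)+v(b)$. Each of $\Delta,u,v$ has norm at most $\theta$. Thus $M_j=\langle Z,\Delta\rangle-\|\Delta\|^2/2$ for a standard Gaussian vector $Z$. We charge $\theta^2$.

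Each stream gives at most one Yes, so the total charge is always at most $R$.

**Part 2.** It suffices to show that $\exp(2M_j(a,b)-8\cdot\text{charge}_j)$ has conditional expectation at most one. For a Gaussian query, this expectation is $e^{\|\Delta\|^2-8\theta^2}\le1$. For an SVT query, it is
$$\frac{p'^2}pe^{-8\kappa}+\frac{(1-p')^2}{1-p}.\tag{4}$$
Both $\ln G$ and $\ln(1-G)$ are $1$-Lipschitz. Hence $p\le p'\le e^\theta p$ and $1-p'\ge e^{-\theta}(1-p)$.

If $\theta\ge1/4$, then $8\kappa\ge2\theta$, so the two terms of (4) are at most $p$ and $1-p$.

If $\theta<1/4$, then $p'-p\le1.2\,\theta\min\{p,1-p\}$. We also have
$$\frac{\min\{p,1-p\}^2}{p(1-p)}\le2p.\tag{5}$$
Therefore (4) equals
$$1+\frac{(p'-p)^2}{p(1-p)}-\frac{p'^2}p\left(1-e^{-8\theta^2}\right)\le1+3p\theta^2-4p\theta^2\le1.$$

**Part 3.** Define
$$V=\mathbb E\Big[\sum_{\text{SVT queries}}p\,\theta^2e^\theta+\sum_{\text{Gaussian queries}}\theta^2\Big].$$
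Since $p$ is the conditional probability of Yes, replacing it by the indicator of Yes does not change $V$. Also $\theta^2e^\theta\le\kappa e^{2\theta}\le\kappa e^{2R}$. Hence $V\le Re^{2R}\le e^{3R}$.

Write $M_j=M_j'+M_j''$. The linear part $M'_j$ is $\ell'(z)\Delta$ for an SVT query and $\langle Z,\Delta\rangle$ for a Gaussian query.

Every entry of $M'_j$ has conditional mean zero. For a Gaussian query, its conditional variance is at most $\theta^2$. For an SVT query, it is $G'(z)^2\Delta^2/(p(1-p))\le2p\theta^2$, by (5) and the identity $G'(z)=\min\{p,1-p\}$. So each entry of $\sum_jM'_j$ has second moment at most $2V$. This matrix is a function of $a$ plus a function of $b$, and so has rank at most two. Therefore
$$\mathbb E\Big\|\sum_jM'_j\Big\|_*\le2\sqrt V.$$

It remains to bound the remainders. For a Gaussian query, expanding $M_j''=-\|u(a)+v(b)\|^2/2$ gives $\|M''_j\|_*\le2\theta^2$.

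For an SVT query, $\ell'$ is Lipschitz, so Taylor's formula gives
$$M''_j=\int_0^\theta\ell''(z+s)\,(\Delta-s)_+\,ds.$$
For $s\in[0,\theta]$,
$$(\Delta(a,b)-s)_+=\int_{-\theta}^\theta\mathbf 1[r<u(a)]\,\mathbf 1[r>s-v(b)]\,dr,$$
so $\|(\Delta-s)_+\|_*\le2\theta$.

Direct differentiation gives $|(\ln G)''|\le2$ and $|(\ln(1-G))''|\le4G$ away from $0$. On $[z,z+\theta]$ we have $G\le e^\theta p$. The conditional expectation of $\|M''_j\|_*$ is thus at most
$$2\theta^2\,(p\cdot2+4e^\theta p)\le12p\,\theta^2e^\theta.$$

Summing over the queries gives $\mathbb E\|M\|_*\le2\sqrt V+12V\le14e^{3R}$. ∎

### A.2 A Matrix That No Cheap Protocol Predicts

We use two standard results.

- **Contraction** [LT91, Theorem 4.12]. Let $\sigma_i$ be independent uniform signs, let $\mathcal T$ be a bounded set of vectors, and let $\varphi$ be $B$-Lipschitz with $\varphi(0)=0$. Then $\mathbb E\sup_{y\in\mathcal T}|\sum_i\sigma_i\varphi(y_i)|\le2B\,\mathbb E\sup_{y\in\mathcal T}|\sum_i\sigma_iy_i|$.
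- **Operator norm** [Ver18, Section 4.4]. A uniformly random $N\times N$ sign matrix has expected operator norm $O(\sqrt N)$.

A *rectangle* is a product of two subsets of $[N]$.

**Lemma A.2.** *Let $N$ be sufficiently large and $R=(\ln N)/160$. There is an $F\in\{-1,1\}^{N\times N}$ such that, for every $R$-cheap $g$ and every rectangle $\Gamma$,*
$$|\operatorname{avg}(F\,\mathbf 1_\Gamma\,g)|\le2N^{-1/20}.$$

*Proof.* Set $B=N^{0.1}$ and $W=N^{0.3}$. By duality of the trace and operator norms, $|\operatorname{avg}(FM)|\le\|F\|_{\rm op}\|M\|_*/N$. Apply contraction to $\varphi(s)=\min\{e^s,B\}-1$, and use $\mathbb E|\operatorname{avg}F|\le1/N$. We find that some $F$ satisfies
$$\sup_{\|M\|_*\le W}\big|\operatorname{avg}(F\min\{e^M,B\})\big|=O(BW/\sqrt N)=O(N^{-0.1}).\tag{6}$$

Given $g$ and $\Gamma$, take $(w,M)$ from Lemma A.1 and put $\widetilde M=M-(1-\mathbf 1_\Gamma)\ln B$. Then $\|\widetilde M\|_*\le\|M\|_*+2\ln B$.

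The matrices $\mathbf 1_\Gamma e^M$ and $\min\{e^{\widetilde M},B\}$ differ by at most $e^{2M}/B$ on $\Gamma$, and by at most $e^M/B$ elsewhere. So their expected absolute difference in each entry is at most $e^{8R}/B=N^{-1/20}$.

When $\|\widetilde M\|_*\le W$ we apply (6). Otherwise we use the trivial bound $B$, and bound the probability of this case by Markov's inequality. This gives
$$|\operatorname{avg}(F\,\mathbf 1_\Gamma\,g)|\le N^{-1/20}+O(N^{-0.1})+B\cdot\frac{14e^{3R}+2\ln B}W\le2N^{-1/20}.\qquad∎$$

### A.3 Removing the Constraints

Fix $F$ and $R$ as in Lemma A.2. Let $\mathcal G$ be the set of functions $g:[N]^{k\times t}\to[0,1]$ that become $R$-cheap matrices whenever all but two coordinates are fixed. It contains the constant function $1$.

**Lemma A.3.** *Suppose $d\ge C\log m$. For each $z\in\{-1,1\}$, $z$-monochromatic arrays exist. The average of any $g\in\mathcal G$ over these arrays is within $0.02$ of its average over all arrays.*

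*Proof.* An *edge* $e$ is a pair of cells $(u,j),(u,j')$ with $j<j'$. Write $F_e(\mathbf a)=F(a_{uj},a_{uj'})$. For a set $E$ of edges, let $W_E=\prod_{e\in E}(1+zF_e)$. Put $\omega=4^t\cdot2N^{-1/20}$. There are at most $kt^2$ edges, and for $C$ large,
$$2\omega kt^2\le6m^2d^2\,2^{-3d/200}\le0.01.$$

We prove by induction on $|E|$ that, for a uniform array and every $g\in\mathcal G$,
$$|\mathbb E[gW_E]-\mathbb Eg|\le2\omega|E|.\tag{7}$$
This is trivial for $E=\emptyset$. Adding an edge $e\notin E$ changes $\mathbb E[gW_E]$ by $z\,\mathbb E[gF_eW_E]$. Split $E$ into the set $E_0$ of edges disjoint from $e$ and the set $E_1$ of at most $2t$ edges that share one cell with $e$.

Fix all coordinates outside $e$. Then $W_{E_0}$ is a nonnegative constant, and $W_{E_1}$ is $2^{|E_1|}\le4^t$ times the indicator of a rectangle. By Lemma A.2,
$$|\mathbb E[gF_eW_E]|\le\omega\,\mathbb EW_{E_0}\le2\omega.$$
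The last step is the induction hypothesis for $E_0$ and the constant function. This proves (7).

Now let $E$ contain all edges. Then $W_E$ is a multiple of the indicator of the $z$-monochromatic arrays, and $|\mathbb EW_E-1|\le0.01$. So such arrays exist. The average of $g$ over them is $\mathbb E[gW_E]/\mathbb EW_E\in[0,1]$. This is within $0.01$ of $\mathbb E[gW_E]$, which is within $0.01$ of $\mathbb Eg$. ∎

*Proof of Theorem 4.3.* Set $S=R/\varepsilon$ in part 1 and $S=\sqrt{R/\rho}$ in part 2, and note that $R=\Theta(d)$. Suppose that $n\le Skt/12$.

Choose $z$ uniformly, and then a uniform $z$-monochromatic array. The samples are generated by assigning each user to a uniform cell of $[k]\times[t]$, independently of the array.

Each cell receives at most $S/12$ users in expectation. By the Chernoff bound, it receives more than $S/2$ users with probability at most $2^{-S/2}$. We have $S=\Omega(d)$ in part 1 and $S=\Omega(\sqrt d)$ in part 2. In either case, the assumption on $d$ gives $kt\,2^{-S/2}\le0.01$.

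Fix an assignment in which every cell has at most $S/2$ users. Let $g(\mathbf a)$ be the probability that the protocol outputs $1$ on the resulting dataset. Any two cells contain at most $S$ users in total, so $g\in\mathcal G$. By Lemma A.3, the probabilities of output $1$ under $z=1$ and under $z=-1$ differ by at most $0.04$. So the protocol is correct with probability at most $0.52$ given this assignment.

Accounting for overloaded cells and for the initial truncation, the original protocol is correct with probability at most $0.54<2/3$, a contradiction. Hence $n>Skt/12$. Since $kt=\Theta(m^2d)$, this is $\Omega(m^2d^2/\varepsilon)$ in part 1 and $\Omega(m^2d^{3/2}/\sqrt\rho)$ in part 2. ∎
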